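# Scale Fragility of High-Order Consensus on Balanced Planar Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-gain consensus among integrators of order $n\ge3$ loses stability on growing undirected planar networks with bounded degrees and weights. This conclusion extends to directed networks with normal Laplacians, and it can fail for unbalanced weights. We ask whether balance, the condition that preserves the network average, is enough. We prove that it is on planar meshes: plane graphs with inner faces of bounded size and volume growth of exponent $D<3$, such as square grids. The weights must be bounded above, and each link must have a weight bounded below in at least one direction. On $N$ nodes, the second Laplacian eigenvalue then has real part $O((\log N)^{-\gamma})$ for every $\gamma<1/D$. Instability therefore occurs beyond a size that is uniform over all such weights. The proof counts closed walks along the level sets of a stream function. We also show that, for $n\ge3$ and any balanced network with bounded degrees and weights, the peak amplification of disagreement is at least exponential in the inverse edge expansion.

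## 1. Introduction

In distributed consensus, agents use relative measurements to agree on a common state. When the weights are *balanced*, so that each node's indegree equals its outdegree, the agents agree on the network average (Olfati-Saber and Murray, 2004). The algorithm extends to chains of $n$ integrators (Ren et al., 2007), but the extension scales poorly. Tegling, Bamieh and Sandberg (2023) showed that for $n\ge3$ no fixed gains are stabilizing on a graph family in which $\operatorname{Re}\lambda_2\to0$. Here $\lambda_2$ is the non-zero Laplacian eigenvalue of smallest real part. They call this a *scale fragility*. Later designs, such as the serial consensus of Hansson and Tegling (2023), avoid it by changing the algorithm.

For undirected networks, geometry determines whether the fragility is present. In particular, planar graphs with bounded degrees and weights have $\lambda_2=O(1/N)$ (Spielman and Teng, 2007). Tegling et al. (2023, Lemma 3.4 and Remark 4) transfer such bounds to directed graphs with *normal* Laplacians, and leave other directed graphs to be examined individually. Their counterexample, the directed path, is unbalanced. So are the lattice weights of Hao and Barooah (2012), whose convergence rate is independent of $N$. This leaves a natural question: *can a planar network escape the fragility through directed weights and still compute the average?*

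Existing bounds do not answer it. For balanced weights, the algebraic connectivity of the symmetrized graph bounds $\operatorname{Re}\lambda_2$ from below, whereas an upper bound is needed. The directed Cheeger inequalities of Chung (2005) and Lau et al. (2022) concern symmetrized operators. The bounds of Carli et al. (2008) use an Abelian symmetry, which implies normality. Mehta and Schulman (2020) do treat arbitrary doubly stochastic matrices, and bound the spectral gap by $35N$ times the edge expansion. On a square grid with weights of order one, that bound grows with $N$. They also show that small expansion alone is insufficient. For instance, de Bruijn digraphs are balanced, have bounded degree and vanishing expansion, and have a constant spectral gap.

This paper answers the question negatively for planar meshes whose link weights are bounded above and, in at least one direction, below (Theorem 3.1). No symmetry or regular pattern is assumed, and links may be one-way. To our knowledge, this is the first upper bound on $\operatorname{Re}\lambda_2$ that tends to zero uniformly over these non-normal Laplacians, even on the square grid. The rate is logarithmic, and we do not claim that it is sharp. A second result, Theorem 4.1, needs neither planarity nor a lower bound on the weights, but concerns transients rather than stability.

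Several ingredients are borrowed. Traces of powers are a classical tool for nonnegative matrices (Boyle and Handelman, 1991). We use the variational principle of Donsker and Varadhan (1975), and the determinant expansion of Forman (1993), which Kenyon (2011) used to count cycles winding around an annulus. Test functions that are constant on streamlines come from the study of diffusions with large drift (Berestycki et al., 2005; Franke et al., 2010). There, one fixed vector field is multiplied by a large constant. Here, the field may change arbitrarily with $N$.

Section 2 introduces the model. Section 3 proves the main result and lists the graphs it affects. Section 4 treats transients, and Section 5 discusses the limits of the results.

## 2. Problem setup

### 2.1. Network model and definitions

The available links form a connected simple undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N\ge2$ nodes. Each link $\{i,j\}$ carries two weights $w_{ij},w_{ji}\ge0$, and all other weights are zero. The Laplacian $L$ has entries $L_{ij}=-w_{ij}$ for $i\ne j$ and $L_{ii}=\sum_jw_{ij}$. Its eigenvalues are ordered so that
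$$0=\lambda_1\le\operatorname{Re}\lambda_2\le\dots\le\operatorname{Re}\lambda_N.$$
The weights are *balanced* if $\sum_jw_{ij}=\sum_jw_{ji}$ for all $i$.

We write $d(i,j)$ for distance in $\mathcal G$ and $B(x,r)=\{i:d(i,x)\le r\}$. For a matrix $A$, $\operatorname{spr}A$ is the spectral radius and $A_S$ is the principal submatrix on $S$. Norms are Euclidean and logarithms are natural.

### 2.2. $n$th order consensus

Each agent follows
$$x_i^{(n)}=-\sum_{k=0}^{n-1}a_k\sum_jw_{ij}\big(x_i^{(k)}-x_j^{(k)}\big).\tag{1}$$
Stacking $x,\dot x,\dots,x^{(n-1)}$ into $\xi$ gives $\dot\xi=\mathcal A\xi$. With $a(s)=\sum_{k<n}a_ks^k$, the eigenvalues of $\mathcal A$ are the roots of $s^n+\lambda_la(s)$, $l=1,\dots,N$.

### 2.3. Scalable stability

Following Tegling et al. (2023), we call (1) *scalably stable* on a family of networks if it achieves consensus on every member. We use the following quantitative form of the obstruction in their Theorem 3.1.

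**Lemma 2.1.** *Let $n\ge3$ and $a_0>0$. There is $\varrho>0$, depending only on $n$ and the gains, such that for $0<|\lambda|\le\varrho$ the polynomial $s^n+\lambda a(s)$ has a root with $\operatorname{Re}s\ge\frac14|a_0\lambda|^{1/n}$.*

*Proof.* Substitute $s=|a_0\lambda|^{1/n}z$ and divide by $|a_0\lambda|$. As $\lambda\to0$, the coefficients approach those of $z^n+\lambda/|\lambda|$, uniformly in $\arg\lambda$. That polynomial has a root with real part at least $\cos(\pi/n)\ge1/2$. Continuity of the roots gives the claim. ∎

### 2.4. Underlying assumptions

**Assumption 1** (Fixed gains). The gains $a_k>0$ do not depend on the network.

**Assumption 2** (Bounded, balanced weights). The weights are balanced and at most $w_{\max}$. Each node has at most $q$ links. We set $\Delta=qw_{\max}$.

**Assumption 3** (Planar mesh). The graph $\mathcal G$ is drawn in the plane without crossings, and each inner face has at most $\ell$ nodes. For some $1\le D<3$, we have $|B(x,r)|\le c_0r^D$ for all $x$ and all $r\ge1$. The outer face is unrestricted.

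**Assumption 4** (Non-vanishing links). Every link satisfies $\max\{w_{ij},w_{ji}\}\ge w_{\min}>0$.

Constants $C,c$, and the estimates written $O(\cdot)$ and $o(\cdot)$, may depend on $n$, on the parameters in these assumptions, and on the exponent $\gamma$ below. They never depend on the particular graph or weights.

## 3. Scale fragility on balanced planar meshes

### 3.1. Main result

**Theorem 3.1.** *Under Assumptions 2–4, for every $0<\gamma<1/D$ there is a constant $C$ such that*
$$\operatorname{Re}\lambda_2\le C(\log N)^{-\gamma}.\tag{2}$$
*If also $n\ge3$ and Assumption 1 holds, there is $\bar N$ such that $\mathcal A$ has an eigenvalue with positive real part on every such network with $N\ge\bar N$. Hence (1) is not scalably stable on any growing family of these networks.*

The proof measures the circulation in the network by the height $H$ of its stream function. A spectral gap limits the total weight of long closed walks. We show that this forces $H\le N^{1/3+o(1)}$, since otherwise too many walks follow the streamlines. It also forces $H\ge N^{1/D-o(1)}$, since otherwise too many walks linger near the approximate extrema of the stream function. For $D<3$ these bounds are incompatible.

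### 3.2. Traces, stream functions and flows

Assumption 2 is in force and $\mathcal G$ is a plane graph. In Sections 3.2–3.4 we divide all weights by $2\Delta$. Then $P=I-L$ is doubly stochastic and $P_{ii}\ge1/2$.

Gershgorin's theorem gives $|\lambda_l|^2\le\operatorname{Re}\lambda_l$, so $|1-\lambda_l|^2\le1-\operatorname{Re}\lambda_l$. Thus $\operatorname{tr}P^t\le1+Ne^{-t\operatorname{Re}\lambda_2/2}$. For every integer $T\ge2\log N/\operatorname{Re}\lambda_2$, it follows that
$$\operatorname{tr}P^t\le2\qquad\text{for all }t\ge T.\tag{3}$$
The trace is the total weight of the closed walks of length $t$. For disjoint node sets $S_1,S_2,\dots$, we therefore have
$$\sum_p\operatorname{tr}P_{S_p}^t\le\operatorname{tr}P^t.\tag{4}$$

For an oriented link $(i,j)$, let $F^+_{ij}$ and $F^-_{ij}$ be the faces on its left and right. For a function $\Psi$ on faces, put $\partial_{ij}\Psi=\Psi(F^+_{ij})-\Psi(F^-_{ij})$. Going around node $i$ shows that $\sum_j\partial_{ij}\Psi=0$.

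Balanced weights have zero net flow across every cut, and cycles of the dual graph are cuts. So there is a *stream function* $\psi$, vanishing on the outer face, with
$$\partial_{ij}\psi=w_{ij}-w_{ji}.$$
Its values on the faces at any one node differ by at most $\sum_j|w_{ij}-w_{ji}|\le1$. Its *height* $H=\max_F|\psi(F)|$ is at most the total weight, so $H\le N/2$.

A *flow on $S$* is a non-zero nonnegative matrix $Q$, supported on $S\times S$, that vanishes wherever $P$ does and has equal row and column sums at each node. Its mass is $Z=\sum_{i,j}Q_{ij}$. Given numbers $\mu_i>0$ for $i\in S$, its cost is
$$\mathcal I=\sum_{i\in S}\ \sum_{j\in\mathcal V:\,P_{ij}>0}\frac{(Q_{ij}-\mu_iP_{ij})^2}{\mu_iP_{ij}}.$$
The next lemma is a form of the Donsker–Varadhan bound.

**Lemma 3.2.** *For every flow on $S$ and all real numbers $\theta_{ij}$,*
$$\log\operatorname{spr}\big[P_{ij}e^{\theta_{ij}}\big]_{i,j\in S}\ \ge\ \frac1Z\Big(\sum_{i,j}Q_{ij}\theta_{ij}-\mathcal I\Big).$$

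*Proof.* Call the matrix $A$ and let $r>\operatorname{spr}A$. The vector $u=\sum_{t\ge0}r^{-t}A^t\mathbf 1$ is positive and satisfies $Au\le ru$. For $m>0$, $p\ge0$ and real $y$,
$$py-m(e^y-1)\le p\log(p/m)-p+m\le(p-m)^2/m.$$
Apply this with $p=Q_{ij}$, $m=\mu_iP_{ij}$ and $y=\theta_{ij}+\log(u_j/u_i)-\log r$. Sum over $i,j\in S$ with $P_{ij}>0$.

The terms $Q_{ij}\log(u_j/u_i)$ cancel because row and column sums agree. The sum of the terms $m(e^y-1)$ is at most $\sum_{i\in S,\,j\notin S}\mu_iP_{ij}$, which is the part of $\mathcal I$ with $j\notin S$. Hence $\sum Q_{ij}\theta_{ij}-Z\log r\le\mathcal I$. Let $r$ decrease to $\operatorname{spr}A$. ∎

### 3.3. A spectral gap limits the circulation

A large spectral radius of $P_S$ need not contribute much to (4), because all cycles in $S$ may be very long. We use planarity to obtain closed walks of substantial total weight.

Fix an inner face $F_0$ and a simple path in the dual graph from the outer face to $F_0$. Set $\omega_{ij}=1$ if the path crosses $(i,j)$ from right to left, $\omega_{ij}=-1$ if it crosses from left to right, and $\omega_{ij}=0$ otherwise. The sum of $\omega$ along a closed walk is its winding number around $F_0$.

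**Lemma 3.3.** *Let $A$ be a nonnegative matrix indexed by $S\subseteq\mathcal V$. Suppose its row sums are less than one and its off-diagonal entries are supported on links. Put $A(y)=[A_{ij}y^{\omega_{ij}}]$. If $\operatorname{spr}A(e^{1/k})\ge1$ for an integer $k\ge1$, then*
$$\sum_{t\ge k}\frac{\operatorname{tr}A^t}{t}\ge\frac{\log2}{2k}.$$

*Proof.* Identify the plane with $\mathbb C$, with the origin inside $F_0$. The preimage of $\mathcal G$ under $z\mapsto z^k$ is a simple plane graph that covers $\mathcal G$ $k$ times. Lift $A$ and $\omega$ to the nodes above $S$, and denote the lifted matrix by $\tilde A$. Along a closed walk in the cover, $\omega$ sums to $k$ times the winding number about the origin.

Let $\Theta(y)=\det(I-\tilde A(y))$. Row $i$ of this matrix is
$$\Big(1-\sum_j\tilde A_{ij}\Big)e_i^\top+\sum_j\tilde A_{ij}\big(e_i-y^{\omega_{ij}}e_j\big)^\top.$$
Expand the determinant multilinearly in the rows. Each term chooses at most one successor for each node. Its value is a nonnegative coefficient, independent of $y$, times $\prod_\sigma(1-y^{\omega(\sigma)})$. The product runs over the cycles $\sigma$ of the successor map.

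A cycle of length one or two has $\omega(\sigma)=0$. A longer cycle is a Jordan curve, so $\omega(\sigma)\in\{0,k,-k\}$. Consequently
$$\Theta(y)=\sum_{r,s\ge0}W_{rs}(1-y^k)^r(1-y^{-k})^s,\qquad W_{rs}\ge0,\quad W_{00}=\Theta(1)>0.\tag{5}$$

Since $\operatorname{spr}A(1)<1$, there is $y_0\in(1,e^{1/k}]$ with $\operatorname{spr}A(y_0)=1$. A Perron eigenvector of $A(y_0)$ lifts to the cover, so $\Theta(y_0)=0$. As $|1-y_0^{\pm k}|<2$, equation (5) implies
$$\sum_{(r,s)\ne(0,0)}W_{rs}2^{r+s}\ge W_{00}.$$
Evaluating (5) at $y_1=e^{\mathrm i\pi/k}$ now gives $\Theta(y_1)\ge2\Theta(1)$.

For $|y|=1$ we have $\log|\Theta(y)|=-\operatorname{Re}\sum_{t\ge1}\operatorname{tr}\tilde A(y)^t/t$. Therefore
$$\log2\le\log\frac{\Theta(y_1)}{\Theta(1)}=2\sum_{t\ge1}\frac{O_t}{t},$$
where $O_t$ is the weight of the closed walks of length $t$ in the cover with odd winding number. Along such a walk $|\sum\omega|\ge k$, so $t\ge k$. Each closed walk in $S$ has at most $k$ lifts, so $O_t\le k\operatorname{tr}A^t$. ∎

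**Proposition 3.4.** *Let $\mathcal G$ be a plane graph satisfying Assumption 2. If (3) holds for an integer $T\ge1$, then*
$$H\le100\,T\,N^{1/3}(\log N)^{2/3}.$$

*Proof.* We may assume $H>0$ and $T\le N$. After reflecting the drawing if necessary, choose $F_0$ with $\psi(F_0)=H$. Put
$$b=9\sqrt{TN/H}\ge9,\qquad M=\lfloor H/(3b)\rfloor.$$
We claim that $M\le35\,T\log N$. Assume $M\ge1$, so that $M\ge H/(6b)$.

*Bands.* Let $J_i$ be the smallest interval containing the values of $\psi$ on the faces at node $i$. Its length is at most one. For $p=1,\dots,M$, define
$$g_p(u)=\Big(1-\frac{|u-(3p-2)b|}{b}\Big)_+,\qquad S_p=\{i:\max_{J_i}g_p>0\}.$$
The supports of the $g_p$ lie in $[0,H]$ and are separated by gaps of length $b$. The sets $S_p$ are therefore disjoint, and at least $M/2$ of them have $|S_p|\le2N/M$. Fix such a band and drop the index $p$.

*A flow along the band.* For a link $\{i,j\}$, let $\kappa_{ij}=\kappa_{ji}$ be the mean of $g^2$ between $\psi(F^-_{ij})$ and $\psi(F^+_{ij})$. If the two values coincide, use $g^2$ at that value. Set
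$$\mu_i=\max_{J_i}g^2,\qquad Q_{ij}=\kappa_{ij}w_{ij}\ \ (i\ne j),\qquad Q_{ii}=\mu_iP_{ii}.$$
With $\Phi(u)=\int_0^ug^2$, we have $Q_{ij}-Q_{ji}=\partial_{ij}(\Phi\circ\psi)$. Also, $\kappa_{ij}>0$ implies $i,j\in S$. So $Q$ is a flow on $S$, with $Z\le N$ and
$$\sum_{i,j}Q_{ij}\omega_{ij}=\Phi(H)-\Phi(0)=\frac{2b}3.$$
Since $g$ is $(1/b)$-Lipschitz, $0\le\sqrt{\mu_i}-\sqrt{\kappa_{ij}}\le1/b$. Hence $(\mu_i-\kappa_{ij})^2/\mu_i\le4/b^2$, and
$$\mathcal I\le\frac{2|S|}{b^2}\le\frac{24N}{Hb}\le\frac b{3T}.$$

*Counting walks.* Lemma 3.2 with $\theta=\omega/T$ gives
$$\log\operatorname{spr}\big[P_{ij}e^{\omega_{ij}/T}\big]_{i,j\in S}\ge\frac b{3TN}\ge\frac1{N^2}.$$
So Lemma 3.3 applies to $A=e^{-1/N^2}P_S$ with $k=T$. Sum over the selected bands and use (3) and (4):
$$\frac M2\cdot\frac{\log2}{2T}\le2\sum_{t\ge1}\frac{e^{-t/N^2}}t\le2\log(2N^2)\le6\log N.$$
This proves the claim.

It follows that $H/(3b)\le M+1\le37\,T\log N$. Substituting $b$ gives $H^{3/2}\le999\,T^{3/2}N^{1/2}\log N$, which implies the proposition. ∎

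### 3.4. A spectral gap requires circulation

We now use Assumptions 3 and 4. For each node $i$, let $\psi_i$ be the value of $\psi$ on one of its faces. Then $|\psi(F)-\psi_i|\le1$ for every face $F$ at $i$, and $|\psi_i-\psi_j|\le2$ for adjacent nodes.

Given a small $\alpha>0$, put $R=\lceil\alpha^{-2}\log^2(1/\alpha)\rceil$. Call $x$ a *summit* if
$$|\psi_i|\le|\psi_x|+1\qquad\text{for all }i\in B(x,R).$$
Summits can lie on peaks, ridges or plateaus of $|\psi|$.

**Lemma 3.5.** *Under Assumptions 2–4, there are $\alpha_0,C>0$ such that, for $\alpha\le\alpha_0$, every summit $x$ satisfies $\operatorname{spr}P_{B(x,R)}\ge e^{-C\alpha^2}$.*

*Proof.* We construct a flow of small cost on the whole graph and then truncate it.

*The flow.* Set
$$\chi_i=e^{-\alpha^2d(i,x)},\qquad\mu_i=\chi_ie^{\alpha|\psi_i|},\qquad\Phi(u)=\int_0^ue^{\alpha|s|}\,ds.$$
For each face $F$, let $\chi_F$ be the value of $\chi$ at one of its nodes, and put $\Psi(F)=\chi_F\Phi(\psi(F))$. For every face $F$ at $i$,
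$$\Psi(F)=\chi_i\Phi(\psi(F))+O(\alpha\mu_i).\tag{6}$$
For an inner face, this follows from $\chi_F/\chi_i=1+O(\alpha^2)$ and $|\Phi(u)|\le e^{\alpha|u|}/\alpha$. For the outer face it holds without error, because $\Phi(0)=0$. Thus, on every link,
$$\partial_{ij}\Psi=\mu_i(w_{ij}-w_{ji})+O(\alpha\mu_i),\qquad\mu_j=(1+O(\alpha))\mu_i.$$

Orient each link so that $w_{ij}\ge w_{ji}$, and define
$$Q^0_{ji}=\mu_jw_{ji},\qquad Q^0_{ij}=Q^0_{ji}+\partial_{ij}\Psi,\qquad Q^0_{ii}=\mu_iP_{ii}.$$
Then $Q^0_{ij}=\mu_iw_{ij}+O(\alpha\mu_i)$. Assumption 4 turns this into a relative error, so for all pairs $i,j$,
$$Q^0_{ij}=(1+O(\alpha))\,\mu_iP_{ij}.\tag{7}$$
Take $\alpha_0$ small enough that $0\le Q^0_{ij}\le2\mu_iP_{ij}$.

*Truncation.* Let $S=B(x,R)$, and let $U$ be the set of nodes at distance exactly $R$ from $x$. Let $\tau$ be the largest of the numbers $\mu_i$ and $|\Psi(F)|$, over $i\in U$ and faces $F$ at $i$. Set $\tau=0$ if $U$ is empty. Since $x$ is a summit, (6) gives
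$$\tau\le C\alpha^{-1}e^{-\alpha^2R}\mu_x.$$
By the choice of $R$ and the growth bound, $\tau|S|\le\alpha^2\mu_x$ for small $\alpha$.

Put $\Psi'=\operatorname{sign}(\Psi)(|\Psi|-\tau)_+$. For adjacent $i,j\in S$, define
$$Q_{ij}=\min\{Q^0_{ij},Q^0_{ji}\}+(\partial_{ij}\Psi')_+.$$
Set $Q_{ii}=Q^0_{ii}$ on $S$, and let all other entries be zero.

At a node of $S\setminus U$, all links stay in $S$ and $Q_{ij}-Q_{ji}=\partial_{ij}\Psi'$. At a node of $U$, $\Psi'$ vanishes on all incident faces, so $Q_{ij}=Q_{ji}$. Row and column sums therefore agree at every node.

The map taking $\Psi$ to $\Psi'$ is nondecreasing, is 1-Lipschitz, and moves values by at most $\tau$. Since $Q^0_{ij}=\min\{Q^0_{ij},Q^0_{ji}\}+(\partial_{ij}\Psi)_+$, we obtain
$$0\le Q_{ij}\le Q^0_{ij},\qquad Q^0_{ij}-Q_{ij}\le2\tau\qquad(i\in S).$$
For $j\notin S$, the second inequality holds because $i\in U$ and $Q^0_{ij}\le2\mu_i$. In particular, $Q$ is a flow on $S$.

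*The cost.* With $m=\mu_iP_{ij}>0$, equation (7) gives
$$\frac{(Q_{ij}-m)^2}m\le\frac{2(Q^0_{ij}-m)^2}m+\frac{2(Q^0_{ij}-Q_{ij})^2}m\le C\alpha^2m+8\tau.$$
Hence $\mathcal I\le C\alpha^2\sum_{i\in S}\mu_i$. The diagonal entries give $Z\ge\frac12\sum_{i\in S}\mu_i$. Apply Lemma 3.2 with $\theta=0$. ∎

**Proposition 3.6.** *Let Assumptions 2–4 hold and let $0<\gamma<1/D$. If (3) holds with $T=\lceil2(\log N)^{1+\gamma}\rceil$, then $H\ge N^{1/D-o(1)}$ as $N\to\infty$.*

*Proof.* Write $\Lambda=\log N$. Fix $\beta$ with $\gamma/2<\beta<1/(2D)$, and take $\alpha=\Lambda^{-\beta}$. Each ball of radius $R$ has at most
$$\nu=\lceil c_0R^D\rceil=O\big(\Lambda^{2\beta D}(\log\Lambda)^{2D}\big)$$
nodes. The choice of $\beta$ gives $\alpha^2(T+\nu)=o(\Lambda)$ and $\nu\log T=o(\Lambda)$.

Let $x$ be a summit and $S=B(x,R)$. Apply Turán's theorem (Lemma A.1) to the eigenvalues of $P_S$ divided by $\operatorname{spr}P_S$. All traces are nonnegative, so Lemma 3.5 yields
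$$\sum_{t=T+1}^{T+\nu}\operatorname{tr}P_S^t\ge e^{-C\alpha^2(T+\nu)}\big(8e(T+1)\big)^{-\nu}=N^{-o(1)}.\tag{8}$$

Choose a maximal set $X$ of summits at mutual distances greater than $2R$. Their balls are disjoint. By (3) and (4), the left sides of (8) sum to at most $2\nu$ over $x\in X$. Thus $|X|\le N^{o(1)}$.

From any node that is not a summit, we can move a distance at most $R$ and increase $|\psi_i|$ by more than one. We reach a summit after at most $H$ such moves. Every node is therefore within distance $R(H+2)$ of $X$, and
$$N\le|X|\,c_0R^D(H+2)^D\le N^{o(1)}(H+2)^D.\qquad∎$$

### 3.5. Proof of Theorem 3.1

Suppose that the normalized weights satisfy $\operatorname{Re}\lambda_2\ge(\log N)^{-\gamma}$. Then (3) holds with $T=\lceil2(\log N)^{1+\gamma}\rceil$. Propositions 3.4 and 3.6 give
$$N^{1/D-o(1)}\le H\le N^{1/3+o(1)}.$$
Since $D<3$, this is impossible beyond a size that depends only on the fixed parameters. Undoing the normalization, and enlarging $C$ to cover smaller networks, proves (2).

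By Assumption 4, the positive weights form a weakly connected digraph. Balance makes it strongly connected, so $\lambda_2\ne0$. Gershgorin's theorem gives $|\lambda_2|^2\le2\Delta\operatorname{Re}\lambda_2$. Hence $0<|\lambda_2|\le\varrho$ for all large $N$, and Lemma 2.1 supplies the unstable eigenvalue. ∎

### 3.6. Affected classes of graphs

#### 3.6.1. Grids and triangulations

Assumption 3 holds with $D=2$ for rectangular grids of any aspect ratio, and for connected pieces of the square, triangular and honeycomb lattices without holes. It also holds for plane triangulations whose nodes have a fixed minimum spacing and whose straight links have bounded length. In that case a packing argument gives quadratic growth.

On all these graphs, (2) holds for every $\gamma<1/2$ and all weights satisfying Assumptions 2 and 4. This includes every unweighted Eulerian digraph with such an underlying graph.

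**Remark 1.** Balance cannot be omitted. A path with constant weights $w_+\ne w_-$ in the two directions has
$$\lambda_2\ge(\sqrt{w_+}-\sqrt{w_-})^2.$$
The same bound holds for the Cartesian product of two such paths (see Hao and Barooah, 2012). These grids satisfy every other hypothesis of the theorem.

#### 3.6.2. Planar graphs with strong circulation

Proposition 3.4 requires no bound on faces or growth, and no lower bound on the weights. Choosing the smallest $T$ allowed before (3) gives the following.

**Corollary 3.7.** *Every plane graph satisfying Assumption 2, with $H>0$, has*
$$\operatorname{Re}\lambda_2\le\frac{C\,N^{1/3}(\log N)^{5/3}}H.$$

For example, give a square grid unit weights in both directions, and add weight one counterclockwise along each concentric square. Then $H$ has order $\sqrt N$, and $\operatorname{Re}\lambda_2=O(N^{-1/6}(\log N)^{5/3})$.

## 4. Transient fragility in general balanced networks

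Outside planar meshes, a balanced network can have small expansion and remain stable, as de Bruijn digraphs show. Its transients must then be large. A related tradeoff is known for asymmetric vehicle strings (Herman et al., 2015). Our proof uses resolvent estimates of the kind developed in Trefethen and Embree (2005).

We return to the original weights and define the edge expansion
$$h=\min_{0<|X|\le N/2}\frac1{|X|}\sum_{i\in X,\,j\notin X}w_{ij}.$$
By balance, $L$ restricts to an operator $L_0$ on $\mathbf 1^\perp$. Let $\mathcal A_0$ be the corresponding restriction of $\mathcal A$, which governs the disagreement. Its peak amplification is
$$K=\sup_{t\ge0}\|e^{\mathcal A_0t}\|\in[1,\infty].$$

**Theorem 4.1.** *Let $n\ge3$. Under Assumptions 1 and 2 alone, $K\ge c\exp(c/h)$, where $c>0$ depends only on $n$, the gains and $\Delta$.*

*Proof.* Assume $K<\infty$. Then $L_0$ is invertible, since a null vector $v$ would give the unbounded solution $x=tv$. In particular $h>0$.

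For $\operatorname{Re}s>0$, the Laplace transform gives $\|(sI-\mathcal A_0)^{-1}\|\le K/\operatorname{Re}s$. The upper right block of this resolvent is $(s^nI+a(s)L_0)^{-1}$.

Take $\varrho\le\Delta$ as in Lemma 2.1. For $0<|\lambda|\le\varrho$, let $s$ be the root supplied by that lemma. Then
$$s^nI+a(s)L_0=a(s)(L_0-\lambda I).$$
So $L_0$ has no eigenvalue in $|\lambda|\le\varrho$, and on the circle $|\lambda|=\varrho$,
$$\|(L_0-\lambda I)^{-1}\|\le CK.\tag{9}$$
The maximum principle extends (9) to the whole disc.

Since $I-L/\Delta$ is doubly stochastic, $\|L_0-\Delta I\|\le\Delta$. Put $\eta=\varrho^2/(4\Delta)$. Every eigenvalue of $L_0$ satisfies $\operatorname{Re}\lambda\ge|\lambda|^2/(2\Delta)>2\eta$. The spectrum therefore lies in the interior of
$$\Omega=\{\lambda:\ |\lambda-\Delta|^2\le\Delta^2+\varrho^2/2,\ \operatorname{Re}\lambda\ge\eta\}.$$
On the straight part of $\partial\Omega$ we have $|\lambda|\le\varrho$, so (9) applies. On the curved part, a Neumann series bounds the resolvent by a constant. Cauchy's formula gives
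$$\|e^{-L_0t}\|\le CKe^{-\eta t}.\tag{10}$$

Now let $X$ attain $h$, and put $f=\mathbf 1_X-(|X|/N)\mathbf 1$. The matrix $e^{-Lt}$ is doubly stochastic, and the positive entries of $L\mathbf 1_X$ sum to $h|X|$. Hence
$$\frac d{dt}f^\top e^{-Lt}f=-\mathbf 1_X^\top e^{-Lt}L\mathbf 1_X\ge-h|X|.$$
Since $\|f\|^2\ge|X|/2$, we get $\|e^{-L_0t}\|\ge1-2ht$. Compare this with (10) at $t=1/(4h)$. ∎

**Corollary 4.2.** *Let $n\ge3$. Under Assumptions 1 and 2, every planar network has $K\ge c\exp(c\sqrt N)$.*

*Proof.* By Lipton and Tarjan (1979), deleting at most $\sqrt{8N}$ nodes splits a planar graph into two parts of size at most $2N/3$ with no link between them. The smaller part has between $N/3-\sqrt{8N}$ and $N/2$ nodes. Its outgoing weight is at most $\Delta\sqrt{8N}$. Thus $h=O(N^{-1/2})$, and Theorem 4.1 applies. ∎

## 5. Discussion

### 5.1. Implications for weight design

Within Assumptions 2–4, redesigning the weights for each network size cannot make high-order consensus scalably stable. The bound (2) also applies to first-order averaging, whose asymptotic rate is $\operatorname{Re}\lambda_2$. With link weights in a fixed positive range, a size-independent rate on a growing planar grid requires giving up balance, and hence the average.

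### 5.2. Limits of the results

The rate in (2) is much weaker than the $O(1/N)$ bound for undirected graphs, so the resulting bound on $\bar N$ is very large. Corollary 3.7 gives a polynomial rate when $H\ge N^{1/3+\varepsilon}$ for a fixed $\varepsilon>0$. We have not proved a polynomial rate for all admissible weights. The loss occurs in (8), where the bound deteriorates exponentially with the size of the ball.

The condition $D<3$ is what makes the two bounds on $H$ incompatible. We do not know whether it is necessary. Theorem 3.1 also makes no claim about periodic lattices, crossing links, large holes, or links whose weights tend to zero in both directions. For balanced networks of those kinds with bounded degrees and weights, Theorem 4.1 still applies.

## Appendix A. Turán's power sum theorem

We use the following case of Turán's second main theorem; see Montgomery (1994, Chapter 5).

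**Lemma A.1.** *Let $z_1,\dots,z_p\in\mathbb C$ satisfy $\max_j|z_j|=1$, and let $T\ge0$ be an integer. Then*
$$\max_{T+1\le t\le T+p}\Big|\sum_{j=1}^pz_j^t\Big|\ge\Big(\frac p{8e(T+p)}\Big)^p\ge\big(8e(T+1)\big)^{-p}.$$
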